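# Willshaw's bound limits all efficient retrieval from noisy Hebbian memories, assuming planted clique hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capacities of Hebbian associative memories are usually computed for one retrieval strategy at a time. This paper bounds all polynomial-time strategies at once. We consider hetero-associative storage of uniformly random patterns with logarithmic activity, in finite-state synapses with a fixed but arbitrarily small noise level $\delta>0$. We assume the planted clique hypothesis for polynomial-size circuits at edge density $\delta$. Efficient retrieval then has a sharp threshold, which is the threshold of a single likelihood-ratio step. For weaker initial patterns, no efficient procedure improves the false alarm exponent of that step or completes the initial pattern. For stronger ones, a two-pass procedure recovers almost all of the output pattern, even with logarithmically many false alarms in the input. In the noisy Willshaw model, the efficient search capacity is therefore at most $\ln2$ bit/synapse. If both layers have equal activity and a fraction $\lambda$ of the address is given, it is at most $\lambda(2-\lambda)\ln2$. Both values are approached as $\delta\to0$. We also give a range of parameters in which the problem of optimal retrieval (POOR) of Sommer and Palm returns the stored pair but is hard on average. The noise-free model is not covered.

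*Keywords:* Bidirectional associative memory; Hebbian learning; Search capacity; Average-case complexity; Planted clique

**Nomenclature**

| | |
|---|---|
| $a,b$ | activities of the $x$- and $y$-memories |
| $C,C^0$ | memory matrix with and without the target pair |
| $D$ | divergence between signal and background weights |
| $g,h$ | numbers of false and correct units in the initial pattern |
| $M$ | number of background memories |
| $n$ | length of the patterns |
| $S$ | search capacity |
| $Z$ | set of correct units in the initial pattern |
| $\delta$ | synaptic noise level |
| $\lambda,\sigma,\tau$ | limits of $h/a$, $hD/\log n$ and $bD/\log n$ |
| $\nu$ | mean number of memories per synapse |

## 1. Introduction

Willshaw et al. (1969) found that a binary matrix formed by clipped Hebbian learning returns $\ln2$ bit/synapse when sparse patterns are read out in one threshold step. Many refinements of this step have been proposed. Sommer and Palm (1999) introduced the search capacity to compare bidirectional strategies, and obtained $(3\ln2)/4\approx0.52$ bit/synapse for half-erased addresses. They also took three general positions: $\ln2$ cannot be exceeded, iteration is asymptotically unnecessary, and optimal retrieval is intractable. The last was stated as a conjecture of NP-hardness.

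Their upper bound is derived from a process that recognizes fixed points, so it does not cover arbitrary algorithms. An algorithm might, for example, discard a falsely excited unit after finding that other memories explain its synapses. Counting bits only limits such an algorithm to one bit per binary synapse. The question behind all three positions is how much any feasible computation can extract from a Hebbian matrix.

This paper answers that question for sparse random patterns and slightly noisy synapses, under the planted clique hypothesis. The answer holds for every finite-state synapse that depends on the number of Hebbian coincidences and satisfies the noise condition in Eq. (1). It is expressed by one number, the divergence $D$ between the weight distributions inside and outside a memory trace.

Earlier capacity analyses treat specified dynamics (Schwenker et al., 1996; Knoblauch et al., 2010). In particular, Gripon et al. (2016) proved a sharp threshold for one winner-take-all step in the auto-associative Willshaw model. The hardness results of Floréen and Orponen (1989) concern worst-case Hopfield nets.

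The closest average-case result known to us is due to Göbel et al. (2025, Theorem B.3). They reduce planted clique to finding the cliques of a noisy random intersection graph, where no initial pattern is given. Their reduction plants one clique and generates all the others itself. Applied directly, this method cannot locate our threshold. An observer who knows the other memories of a Willshaw matrix obtains $e^{-\nu}\log(1/\delta)$ bits of evidence per synapse, far more than $D$ for small $\delta$. We instead hide the memories that cause the *false* alarms. A change of measure then converts this into a sharp bound on polynomially small error rates.

Section 2 defines the model and the hypothesis, and Section 3 describes two retrieval strategies. The main results are stated in Section 4.2. The limits are proved in Sections 4.3–4.6 and the matching retrieval guarantee in Section 4.7. Section 4.8 treats POOR, and Section 5 discusses implications and restrictions.

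## 2. Hebbian memories with noisy synapses

### 2.1. The model

Patterns are identified with subsets of $\{1,\dots,n\}$, and $\log$ is the binary logarithm. A memory is a pair of independent uniformly random patterns with activities $a$ and $b$. It *covers* the synapses in their Cartesian product. For a fixed load $\nu>0$ we store $M+1$ independent memories, where $M=\lfloor\nu n^2/(ab)\rfloor$. One of them is the target $(x,y)$, and the others form the *background*.

A synapse covered by $u$ memories takes a weight $w$ from a fixed finite set with probability $W(w|u)$, independently of the other synapses. We require that, for a constant $\delta\in(0,1/2]$,

$$W(w|u)\ge\delta\,W(w|u+1)\qquad\forall u,w.\tag{1}$$

Every rule with all $W(w|u)\ge\delta$ qualifies. So does the *noisy Willshaw model*, in which each synapse is initially set to one with probability $\delta$ and clipped Hebbian learning follows.

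The weight matrix is $C$, and $C^0$ is the matrix formed from the background alone. We couple them so that they agree outside $x\times y$. The number of background memories covering synapse $e$ is $u_e$. With $\mathrm{Poi}$ denoting the Poisson law of mean $\nu$, put

$$P_0=\sum_u\mathrm{Poi}(u)W(\cdot|u),\quad P_1=\sum_u\mathrm{Poi}(u)W(\cdot|u+1),\quad D=\sum_wP_1(w)\log\frac{P_1(w)}{P_0(w)}.$$

Eq. (1) gives $P_0\ge\delta P_1$. We discard weights with $P_0(w)=0$ and assume $D>0$. In the noisy Willshaw model, $D=\log(1/p_1)$ with $p_1=1-(1-\delta)e^{-\nu}$.

The initial pattern $\tilde x$ consists of a random $h$-subset $Z$ of $x$ and $g$ random units outside $x$. Throughout, $g=O(\log n)$, and the limits

$$\lambda=\lim\frac ha,\qquad\sigma=\lim\frac{hD}{\log n},\qquad\tau=\lim\frac{bD}{\log n}$$

exist and are positive and finite.

### 2.2. Efficient retrieval and planted cliques

A retrieval procedure maps $(C,\tilde x)$ to a pair $(\hat x,\hat y)$. It is *efficient* if it is computed by randomized Boolean circuits of size $n^{O(1)}$. This includes all polynomial-time algorithms, and all polynomial-size threshold networks run for polynomially many steps.

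**Hypothesis PC($\delta$).** *Fix $\varepsilon>0$ and let $K\le V^{1/2-\varepsilon}$. No polynomial-size circuits distinguish the random graph $G(V,\delta)$ from the same graph with a clique added on $K$ random vertices, with both error probabilities tending to zero along an infinite sequence of $V$.*

The problem goes back to Jerrum (1992) and Kučera (1995). Hajek et al. (2015) use the corresponding hypothesis for polynomial-time tests at every constant density. We use it for circuits, and only with $K=V^{1/3+o(1)}$.

## 3. Retrieval strategies

### 3.1. Two-pass retrieval

Fix a small $\varepsilon>0$. Choose $\Gamma>0$ with $1+2^{-\Gamma}<2^{\varepsilon D}$, and define the bounded score

$$\psi(w)=\max\{\log(P_1(w)/P_0(w)),\,-\Gamma\}.$$

For every $h$-subset $Z'$ of $\tilde x$, compute

$$Y(Z')=\Big\{j:\sum_{i\in Z'}\psi(C_{ij})\ge(1-\varepsilon)hD\Big\}.$$

Let $\hat y$ be a largest one of these sets, and put

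$$\hat x=\Big\{i:\sum_{j\in\hat y}\psi(C_{ij})\ge(1-2\varepsilon)bD\Big\}.$$

There are at most $2^{h+g}=n^{O(1)}$ subsets, so the procedure is efficient. For $g=0$ its first pass is one-step retrieval with likelihood-ratio weights, as in Bayesian retrieval (Sommer and Dayan, 1998; Knoblauch, 2011). For $g>0$ it uses the idea behind the conditional links of Sommer and Palm: the correct columns are all supported by the same rows.

### 3.2. The problem of optimal retrieval

A pair $(x^*,y^*)$ is a *fixed point* of a binary matrix if $y^*$ is the set of columns filled with ones on $x^*$, and $x^*$ is the set of rows filled with ones on $y^*$. POOR asks for a fixed point with activities $a,b$ that maximizes $|x^*\cap\tilde x|$. We do not presuppose that every fixed point is a memory.

With logarithmic activities, exhaustive search takes time $n^{O(\log n)}$. NP-hardness is therefore not expected in this regime, and we ask for hardness on the matrices that learning produces.

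## 4. Model analysis

### 4.1. Definitions

Let $T(y,\hat y)$ be $n$ times the mutual information between $y_j$ and $\hat y_j$, for a uniformly random component $j$. The search capacity of Sommer and Palm (1999) is

$$S=\frac{M+1}{n^2}\big[T(y,\hat y)+T(x,\hat x)-T(x,\tilde x)\big].\tag{2}$$

If $\mathbb E|\hat y|\le n/2$, then

$$T(y,\hat y)=\mathbb E|\hat y\cap y|\,\log\frac n{\mathbb E|\hat y|}+O(b)\le\mathbb E|\hat y\cap y|\,\log n+O(b).\tag{3}$$

To see this, let $q=b/n$ and $r=\mathbb E|\hat y|/n$, and let $\alpha,\beta$ be the false alarm and miss probabilities. In terms of binary divergences,

$$T/n=q\,\mathrm{KL}(1-\beta\|r)+(1-q)\,\mathrm{KL}(\alpha\|r).$$

The first divergence is $(1-\beta)\log(1/r)+O(1)$. The second is $O((\alpha-r)^2/r)=O(q)$, because $|\alpha-r|\le\min(q,r)$. The inequality in Eq. (3) follows from $|\hat y|\ge|\hat y\cap y|$. The same formula holds in the $x$-layer and gives $T(x,\tilde x)\sim h\log n$.

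We write $X\approx_\eta X'$ if, for every $d$ and all sufficiently large $n$, the acceptance probabilities of any circuit of size $n^d$ on $X$ and $X'$ differ by at most $\eta$. We omit $\eta$ when it is $o(1)$. All such statements below are uniform in the sets, count vectors and laws that they quantify over. We use four standard rules:

- Errors add along a chain.
- Total variation distance bounds the error.
- Efficient randomized processing of both sides preserves the relation.
- It suffices to prove the relation conditionally on a variable that has the same law on both sides.

Real probabilities are built into circuits with exponentially small error, which we suppress. The symbol $\tilde O$ hides logarithmic factors.

### 4.2. Asymptotic limits of efficient retrieval

**Theorem 4.1. (Efficient retrieval: error exponents.)** *Assume PC($\delta$) and fix $\varepsilon>0$. In the model of Section 2.1, every efficient procedure satisfies the following.*

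*(i) If always $|\hat y|\le n^{1-\sigma-\varepsilon}$, then $\mathbb E|\hat y\cap y|=o(b)$.*

*(ii) If always $|\hat x|\le n^{1-\tau-\varepsilon}$, then $\mathbb E|\hat x\cap(x\setminus Z)|=o(a)$.*

*(iii) If $\sigma<1$ and always $|\hat x|\le n^{1-\varepsilon}$, then $\mathbb E|\hat x\cap(x\setminus Z)|=o(a)$.*

For $\sigma<1$ and $g=0$, one step leaves about $n^{1-\sigma}$ candidates for $y$. By (i), no efficient computation shortens this list by a power of $n$ without losing almost all of $y$.

**Theorem 4.2. (Efficient retrieval: search capacity.)** *In the model of Section 2.1, define*

$$S^*=\begin{cases}\nu D\,\lambda&\sigma<1,\\[1ex]\nu D\left[\dfrac\lambda\sigma+\dfrac{(\min(\tau,1)-\lambda)_+}\tau\right]&\sigma\ge1.\end{cases}$$

*(a) Under PC($\delta$), every efficient procedure has $\limsup S\le S^*\le\nu D$.*

*(b) Suppose that $\sigma>1$, or that $\sigma<1$ and $g=0$. For every $\eta>0$, some efficient procedure has $\liminf S\ge S^*-\eta$. If $\sigma>1$, it also achieves $|\hat y\triangle y|=o(b)$ with probability tending to one. This part needs no hypothesis.*

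**Corollary 4.3. (Noisy Willshaw model.)** *Under PC($\delta$), every efficient procedure has $\limsup S\le\ln2$. If $a=b$, it has $\limsup S\le\lambda(2-\lambda)\ln2$. Suitable loads and activities approach both bounds as $\delta\to0$.*

**Proof.** We have $\nu D\le\ln(1-p_1)\ln(p_1)/\ln2\le\ln2$. If $a=b$, then $\tau=\sigma/\lambda$, so $S^*=\nu D\lambda(2-\lambda)/\sigma$ for $\sigma\ge1$. This gives both bounds. To approach them, take $\nu=\ln(2(1-\delta))$, so that $D=1$, and let $\sigma\downarrow1$. For the first bound take $\tau=1$. ∎

### 4.3. Hiding one block

We first need to hide a block of exactly known size, with one row and one column revealed, up to a polynomially small error. Amplification results of this kind for planted cliques are due to Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025). The entrywise transformation in Step 3 is also standard (Hajek et al., 2015; Brennan et al., 2018). We prove the version required here.

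**Proposition 4.4. (Hidden blocks.)** *Assume PC($\delta$). Consider an $N\times N$ array of independent entries from a fixed finite set, with laws $Q_e$. Let $Q'_e$ be laws with $Q_e\ge\delta Q'_e$. Let $B$ be a uniformly random block with $s$ rows and $t$ columns, where $s,t\le\log^2N$. The block may be conditioned to contain a prescribed row, a prescribed column, or both; in the last case their common entry is deleted from the array. Then replacing $Q_e$ by $Q'_e$ on $B$ changes the acceptance probability of circuits of size $N^{O(1)}$ by at most $N^{-1/11}$, for large $N$.*

**Proof.** In the first two steps, $Q_e$ is Bernoulli($\delta$), called *noise*, and $Q'_e$ is concentrated on 1.

*Step 1: no prescribed lines.* We prove the bound $N^{-1/10}$ for $s,t\le\ell:=\lceil\log^3N\rceil$. Suppose that for infinitely many $N$ a polynomial-size circuit $f$ has acceptance probabilities $f_0$ without the block and $f_1$ with it, where $|f_1-f_0|>N^{-1/10}$.

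Put $m=\lceil\sqrt N\rceil$, $V=2mN$ and $K=2m\ell=V^{1/3+o(1)}$. In a graph on $V$ vertices, fix disjoint sets $R_1,\dots,R_m$ of size $\lfloor sN/\ell\rfloor$ and $R'_1,\dots,R'_m$ of size $\lfloor tN/\ell\rfloor$. For each pair $(k,l)$, pad the adjacency matrix between $R_k$ and $R'_l$ to size $N\times N$ with fresh noise, and permute its rows and columns at random. Let $F_{kl}$ be the output of $f$ on this matrix, minus $f_0$. Our test statistic is $\Phi=\operatorname{tr}[(FF^{\mathsf T})^2]$.

Without a clique, the $F_{kl}$ are independent, centered and bounded by one. Hence $\mathbb E\Phi\le2m^3$.

With a clique, we may draw its vertices independently, since $K^2/V\to0$. The number falling in $R_k$ is binomial with mean $s-O(\ell/N)$, and equals $s$ with probability $\Omega(\ell^{-1/2})$. Changing one draw changes the number of such indices $k$ by at most two, so this number has variance $O(K)$ by the Efron–Stein inequality. With high probability, therefore, at least $m/\ell$ sets $R_k$ contain exactly $s$ clique vertices. Likewise, at least $m/\ell$ sets $R'_l$ contain exactly $t$.

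Given the clique, the corresponding $F_{kl}$ are independent with mean $f_1-f_0$. Evaluate the bilinear form $F$ on the normalized indicators of the two index sets. The result has variance at most one and a mean of absolute value at least $N^{-1/10}m/\ell$. Thus $\Phi\ge\|F\|^4\ge m^{3.2-o(1)}$ with high probability. Comparing $\Phi$ with $m^{3.1}$ contradicts PC($\delta$).

*Step 2: prescribed lines.* Let $s',t'$ count the unprescribed rows and columns of $B$. Generate the prescribed lines as noise. Call an unprescribed row *eligible* if it has a one in the prescribed column, or if no column is prescribed. Define eligible columns likewise.

Except with probability $e^{-\Omega(N)}$, there are at least $N'=\lfloor\delta N/2\rfloor$ eligible lines of each kind. Choose $N'$ of each at random. Insert there an instance of Step 1 with block size $s'\times t'$, and fill the remaining entries with noise.

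An instance without a block yields pure noise. An instance with a block yields a uniformly random block on the eligible lines. This is exactly the desired conditional law given the prescribed lines.

It remains to compare the laws of those lines. The prescribed column should be noise with a random $s'$-set $I$ set to one. Its $\chi^2$-divergence from noise is $\mathbb E\delta^{-|I\cap I'|}-1$, where $I'$ is an independent copy of $I$. This is $\tilde O(1/N)$, because $\Pr[|I\cap I'|\ge k]\le(s^2/(N-1))^k$. The prescribed row is treated in the same way. The total error is $N'^{-1/10}+\tilde O(N^{-1/2})=o(N^{-1/11})$.

*Step 3: general laws.* Replace each one by a sample from $Q'_e$, and each zero by a sample from $(Q_e-\delta Q'_e)/(1-\delta)$. Noise entries then have law $Q_e$, and block entries have law $Q'_e$. ∎

### 4.4. Small sets of synapses

The next proposition shows that, for an efficient observer, a small set of synapses is independent of the entire remaining matrix.

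For a set $E$ of synapses, call a count vector $v=(v_e)_{e\in E}$ *small* if all $v_e\le\log n$. Let $G_E$ be the event that $u_E$ is small and no background memory covers two synapses of $E$.

**Proposition 4.5. (Hebbian matrix: computational independence.)** *Let $|E|\le n^{1/50}$ and let $v$ be small.*

*(a) $\Pr[G_E,\,u_E=v]=(1+O(n^{-1/2}))\prod_{e\in E}\mathrm{Poi}(v_e)$.*

*(b) Under PC($\delta$), the part of $C^0$ outside $E$, conditioned on $G_E$ and $u_E=v$, is $\approx_{n^{-1/20}}$ to the same part without conditioning.*

**Proof.** (a) Put $\pi=ab/n^2$. A memory that covers $e$ covers another given synapse with probability at most $\max(a,b)/n$. Hence a memory meets $E$ exactly in $e$ with probability $\pi_e=\pi(1-\tilde O(|E|/n))$. It misses $E$ with probability $\pi_\emptyset=1-|E|\pi(1-\tilde O(|E|/n))$. With $|v|=\sum_ev_e\le|E|\log n$, the probability in question is

$$\frac{M!}{(M-|v|)!}\;\pi_\emptyset^{M-|v|}\prod_e\frac{\pi_e^{v_e}}{v_e!}.$$

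Since $M\pi=\nu+O(\pi)$, this equals the Poisson product up to a factor $1+\tilde O(|E|^2/n)$. The Poisson tail beyond $\log n$ is $n^{-\omega(1)}$, so summing over $v$ also gives $\Pr[G_E]=1-O(n^{-1/2})$.

(b) Condition further on which memories cover which synapses of $E$. The memories remain independent. Let $C^\emptyset$ be the matrix outside $E$ when all $M$ memories are conditioned to miss $E$.

Take a memory that meets $E$ exactly in $e$. Up to total variation $\tilde O(|E|/n)$, it is a uniform block with the row and column of $e$ prescribed. Fix the counts $u'$ produced by all other memories, and apply Proposition 4.4 with $N=n$, $Q=W(\cdot|u')$ and $Q'=W(\cdot|u'+1)$. This removes the memory at a cost of $n^{-1/11}$. A second application, without prescribed lines, inserts a uniform memory. The latter misses $E$ except with probability $\tilde O(|E|/n^2)$.

After $|v|$ such exchanges we reach $C^\emptyset$, with total error $\tilde O(n^{1/50-1/11})$. By averaging and the bound on $\Pr[G_E]$, the unconditioned matrix is equally close to $C^\emptyset$. The sum of the two errors is below $n^{-1/20}$. ∎

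For a matrix $X$, let $X[E]$ be the result of overwriting $E$ with independent samples from $P_0$. Let $X\langle E\rangle$ be the result of overwriting it with samples from $P_1$. Several such operations are read from left to right.

Given $u_E$, the weights on $E$ are independent of everything else. Proposition 4.5 therefore yields, for fixed $E$ with $|E|\le n^{1/50}$ and fixed $(x,y)$,

$$C^0\approx C^0[E],\qquad C\approx C^0\langle x\times y\rangle.\tag{4}$$

### 4.5. Analysis of a single column

**Proposition 4.6. (Signal columns and false alarms.)** *Assume PC($\delta$). Let $Z$ be a fixed set of $r$ rows, with $rD/\log n\to\rho\in(0,1)$. Let $j$ be an independent uniform column, and put $X=C^0\langle Z\times\{j\}\rangle$.*

*(a) For fixed $\varepsilon>0$, a set of at most $n^{1-\rho-\varepsilon}$ columns that is computed efficiently from $X$ contains $j$ with probability $o(1)$.*

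*(b) There is a constant $c>0$ such that $X\approx_{n^{-c}}C^0$.*

*The same holds with rows and columns exchanged.*

**Proof.** Fix $0<\varepsilon'<1-\rho$, with $\varepsilon'<\varepsilon$ in part (a). For a weight vector $w$ on $Z$, put $\Lambda(w)=\prod_iP_1(w_i)/P_0(w_i)$. Call $w$ *typical* if $\Lambda(w)\le n^{\rho+\varepsilon'}$. Under $P_1^{\otimes r}$, the variable $\log\Lambda$ is a sum of $r$ independent bounded terms with mean $D$. By Hoeffding's inequality, $w$ is typical with probability $1-n^{-\Omega(1)}$.

Let $w^j$ be the restriction of $C^0$ to $Z\times\{j\}$. Define $L_j=\Lambda(w^j)$ if $w^j$ is typical and $G_{Z\times\{j\}}$ holds, and $L_j=0$ otherwise. We claim that, for every fixed $j$ and every efficient test $\varphi$,

$$\mathbb E[L_j\,\varphi(C^0)]=\mathbb E\,\varphi(C^0\langle Z\times\{j\}\rangle)+O(n^{-c'}),\tag{5}$$

where $c'>0$ does not depend on $\varphi$.

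Expand the left side over small count vectors $v$ and typical weight vectors $w$ on $Z\times\{j\}$. By Proposition 4.5(a), the coefficient of $(v,w)$ is $1+O(n^{-1/2})$ times

$$\prod_{i\in Z}\mathrm{Poi}(v_i)\,W(w_i|v_i)\,\frac{P_1(w_i)}{P_0(w_i)}.$$

Taken over all $(v,w)$, these products form a probability law with $w$-marginal $P_1^{\otimes r}$. Since $P_1/P_0\le1/\delta$, this law gives mass $n^{-\omega(1)}$ to vectors $v$ that are not small. The omitted terms thus have total mass $n^{-\Omega(1)}$. In each remaining term, Proposition 4.5(b) replaces the conditional expectation of $\varphi$ by its expectation on $C^0$ overwritten with $w$, with error at most $n^{-1/20}$. This proves Eq. (5).

(a) Let $\varphi$ test whether $j$ lies in the computed set, and average Eq. (5) over $j$. The left side is at most $n^{-1}n^{\rho+\varepsilon'}n^{1-\rho-\varepsilon}=o(1)$.

(b) Put $\bar L=n^{-1}\sum_jL_j$. By Eq. (5), it suffices to show $\mathbb E(\bar L-1)^2=n^{-\Omega(1)}$. Taking $\varphi=1$ gives $\mathbb EL_j=1+O(n^{-c'})$. Consequently $\mathbb EL_j^2=O(n^{\rho+\varepsilon'})$.

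Let $j\ne j'$. The event $G_{Z\times\{j,j'\}}$ contributes at most $1+O(n^{-1/2})$ to $\mathbb EL_jL_{j'}$, by Proposition 4.5(a). Outside that event, $L_jL_{j'}\ne0$ requires that one of the at most $r\log n$ memories meeting $Z\times\{j\}$ also contains column $j'$.

Condition on $w^j$ and on the intersections of all memories with $Z\times\{j\}$. These data determine $L_j$, and each memory meeting that set still contains $j'$ with probability at most $b/n$. Using $L_{j'}\le n^{\rho+\varepsilon'}$, we bound the remaining contribution by $\tilde O(n^{\rho+\varepsilon'-1})$. Hence $\mathbb E\bar L^2\le1+n^{-\Omega(1)}$, as required. ∎

### 4.6. The limits for all efficient procedures

**Proof of Theorem 4.1.** Given $Z$, a procedure can add $g$ random units itself, and they avoid $x$ with probability $1-o(1)$. We may therefore assume $g=0$. We condition on $Z$ and put $x'=x\setminus Z$. We enforce the size bounds on all inputs by replacing oversized outputs with the empty set. By Eq. (4), we may replace $C$ by $C^0\langle x\times y\rangle$.

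*Part (ii).* We may assume $\tau<1$ and $x'\ne\emptyset$. Choose $i$ uniformly in $x'$, and condition on $y$ and $x\setminus\{i\}$. Then $i$ is within total variation $O(a/n)$ of a uniform row. The input is obtained efficiently from $C^0\langle\{i\}\times y\rangle$ by overwriting $(x\setminus\{i\})\times y$. The transposed Proposition 4.6(a) gives $\Pr[i\in\hat x]=o(1)$.

*Parts (i) and (iii).* We may assume $\sigma<1$. Take $c$ from Proposition 4.6(b) with $\rho=\sigma$, and put $N=\lfloor n^\gamma\rfloor$ with $\gamma=\min(c/2,1/100)$.

Overwriting a random column on $Z$ is an efficient operation, so Proposition 4.6(b) can be applied up to $N$ times, with total error $Nn^{-c}=o(1)$. Except with probability $O(N^2/n)$, the columns drawn are distinct and avoid any given set of at most $N$ columns. Thus

$$C^0\approx C^0\langle Z\times J'\rangle\tag{6}$$

whenever $J'$ is a uniform set of prescribed size at most $N$, chosen outside a given set of at most $N$ columns. The observer is not told $J'$.

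Enlarge $y$ at random to a set $J$ of $N$ columns. Enlarge $x'$ at random to a set $R$ of $N$ rows disjoint from $Z$. Given $R$ and $J$, the block $x'\times y$ is uniform in $R\times J$. We also *mark* a unit and reveal it to the observer: a uniform $j\in y$ for (i), and a uniform $i\in x'$ for (iii). Consider

$$\begin{aligned}
X_1&=C^0\langle Z\times y\rangle\langle x'\times y\rangle,\\
X_2&=C^0\langle Z\times J\rangle\langle x'\times y\rangle,\\
X_3&=C^0\langle Z\times J\rangle[R\times J]\langle x'\times y\rangle,\\
X_4&=C^0\langle Z\times J\rangle[R\times J],\\
X_5&=C^0\langle Z\times J\rangle.
\end{aligned}$$

The input is $X_1$. Consecutive matrices are indistinguishable, jointly with the mark:

- For $X_1\approx X_2$, condition on $x$, $y$ and the mark, and apply Eq. (6) to $J\setminus y$.
- For $X_2\approx X_3$ and $X_4\approx X_5$, condition also on $R,J$, and apply Eq. (4) to $R\times J$. This set has at most $n^{1/50}$ elements and is disjoint from $Z\times J$.
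- For $X_3\approx X_4$, condition on $R$, $J$, the mark and the entries outside $R\times J$. The block remains uniform subject to containing the marked line. Proposition 4.4 applies with $Q_e=P_0$ and $Q'_e=P_1$, because $n=N^{O(1)}$ and $a,b\le\log^2N$. If $x'$ is empty, there is nothing to prove.

In case (iii), the marked row is uniform outside $Z$ and independent of $X_5$. It lies in the output with probability at most $n^{1-\varepsilon}/(n-h)=o(1)$.

In case (i), condition on $j$ and apply Eq. (6) to $J\setminus\{j\}$. This gives $X_5\approx C^0\langle Z\times\{j\}\rangle$, jointly with $j$. By Proposition 4.6(a), the output contains $j$ with probability $o(1)$.

Testing whether the output contains the mark is efficient. Both conclusions therefore transfer to $X_1$, and then to $C$. ∎

**Proof of Theorem 4.2(a).** Complementing an output preserves $T$, so we may assume $\mathbb E|\hat x|,\mathbb E|\hat y|\le n/2$. Pass to a subsequence along which $S$ tends to its upper limit and both $\mathbb E|\hat y\cap y|/b$ and $\mathbb E|\hat x\cap(x\setminus Z)|/a$ converge.

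If the first ratio tends to zero, Eq. (3) gives $T(y,\hat y)=o(\log^2n)$. Otherwise we claim that $\mathbb E|\hat y|\ge n^{1-\sigma-o(1)}$. Indeed, suppose that $\mathbb E|\hat y|\le n^{1-\sigma-2\varepsilon}$ infinitely often. By Markov's inequality, discarding outputs larger than $n^{1-\sigma-\varepsilon}$ loses only $o(b)$ expected hits. This contradicts Theorem 4.1(i). In both cases,

$$T(y,\hat y)\le(\min(\sigma,1)+o(1))\,b\log n.$$

If the second ratio tends to zero, then $T(x,\hat x)\le(h+o(a))\log n$. Otherwise the same truncation, with Theorem 4.1(ii), gives $T(x,\hat x)\le(\min(\tau,1)+o(1))\,a\log n$. If in addition $\sigma<1$, part (iii) improves this to $o(\log^2n)$.

Substitution in Eq. (2) gives $\limsup S\le S^*$. Finally, $S^*\le\nu D$ follows from $(\min(\tau,1)-\lambda)_+\le(1-\lambda)\tau$. ∎

### 4.7. Error analysis of two-pass retrieval

We begin with an estimate in the *Poisson model*, where the number of background memories is Poisson with mean $M$. Let $E$ lie in a rectangle with $O(\log n)$ rows and columns, and fix constants $t$ and $\kappa>1$. Call a memory *narrow* if it contains at most $t$ columns of the rectangle.

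Let $u'_e$ count the memories that meet $E$ exactly in $e$. Let $U$ count, with multiplicity, the synapses of $E$ covered by those narrow memories that cover at least two of them. The $u'_e$ are independent Poisson variables, independent of $U$, with means at most $\nu$ and tending to $\nu$. A memory has $k$ rows and $l$ columns in the rectangle with probability at most $(O(\log^2n)/n)^{k+l}$. Therefore

$$\ln\mathbb E\kappa^U\le M\sum_{\substack{k\ge1,\ 1\le l\le t\\k+l\ge3}}\left(\frac{O(\log^2n)}n\right)^{k+l}\kappa^{tk}=o(1).\tag{7}$$

**Proposition 4.7. (Threshold step: number of false alarms.)** *Let $Z'$ be a fixed set of $r$ rows with $rD/\log n\to\rho\in(0,\infty)$, and let $0<\theta<1$. For every $d$ there is a constant $t$ such that, with probability $1-O(n^{-d})$, fewer than $t\max\{1,n^{1+\varepsilon-(\theta-\varepsilon)\rho}\}$ columns satisfy*

$$\sum_{i\in Z'}\psi(C^0_{ij})\ge\theta rD.$$

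*The same holds with rows and columns exchanged.*

**Proof.** Let $E$ be the product of $Z'$ with $t$ fixed columns, so that every memory is narrow. The function $\phi(u)=\sum_wW(w|u)2^{\psi(w)}$ takes values in $[2^{-\Gamma},1/\delta]$. With $\kappa=2^\Gamma/\delta$, we have

$$\prod_{e\in E}\phi(u_e)\le\kappa^U\prod_{e\in E}\phi(u'_e).$$

In the Poisson model, $\mathbb E\phi(u'_e)\le1+2^{-\Gamma}+o(1)\le2^{\varepsilon D}$. Exactly $M$ memories occur with probability $\Omega(1/n)$. In the original model, Eq. (7) thus gives

$$\mathbb E\,2^{\sum_{e\in E}\psi(C^0_e)}\le O(n)\,2^{\varepsilon Drt}.$$

Let $\xi$ be the number of columns that reach the threshold. Markov's inequality yields $\mathbb E\binom\xi t\le n^{1+t(1-(\theta-\varepsilon)\rho)+o(1)}$. Since $\binom\xi t\ge(\xi/t)^t$ for $\xi\ge t$, the stated bound fails with probability at most $n^{1-\varepsilon t+o(1)}$. Choose $t>(d+1)/\varepsilon$. ∎

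**Proof of Theorem 4.2(b).** By Proposition 4.5(a), the weights on $x\times y$ are within total variation $o(1)$ of independent samples from $P_1$. Their scores have mean at least $D$. By the law of large numbers and Markov's inequality, with high probability $Y(Z)$ contains all but $o(b)$ columns of $y$. Similarly, all but $o(a)$ rows $i\in x$ satisfy $\sum_{j\in y}\psi(C_{ij})\ge(1-\varepsilon)bD$.

Let $\sigma>1$, and take $\varepsilon$ so small that $(1-2\varepsilon)\sigma>1+\varepsilon$. Apply Proposition 4.7 to each of the $n^{O(1)}$ sets $Z'$. With high probability, every $Y(Z')$ has $O(1)$ columns outside $y$. Since $|\hat y|\ge|Y(Z)|$, it follows that $|\hat y\triangle y|=o(b)$ and $|\hat y|\le b+O(1)$.

The score is bounded, so in every row the sums over $\hat y$ and over $y$ differ by $o(b)$. Hence $\hat x$ contains all but $o(a)$ rows of $x$, and each row of $\hat x$ has a sum of at least $(1-3\varepsilon)bD$ over $y$. The transposed Proposition 4.7 gives, with high probability,

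$$|\hat x|\le a+O\big(\max\{1,n^{1+\varepsilon-(1-4\varepsilon)\tau}\}\big).$$

Replace outputs that exceed these size bounds by the empty set. Eq. (3) then gives $T(y,\hat y)\sim b\log n$ and $T(x,\hat x)\ge(\min(\tau,1)-O(\varepsilon))\,a\log n$. If $\min(\tau,1)\le\lambda$, output $\tilde x$ in place of $\hat x$.

If $\sigma<1$ and $g=0$, output $\tilde x$ and $Y(Z)$. By Proposition 4.7, the latter may be truncated at size $n^{1-\sigma+O(\varepsilon)}$. This gives $T(y,\hat y)\ge(\sigma-O(\varepsilon))\,b\log n$.

In both cases $\liminf S\ge S^*-O(\varepsilon)$. ∎

### 4.8. POOR is hard on average

**Theorem 4.8. (Optimal retrieval: correctness and hardness.)** *Consider the noisy Willshaw model with $a=b$, $g=0$ and $\lambda<1$.*

*(a) If $\tau>2-\lambda$, then with probability tending to one the target is the unique solution of POOR. The search capacity of POOR tends to $\nu D(2-\lambda)/\tau$.*

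*(b) If $2-\lambda<\tau<1/\lambda$ and PC($\delta$) holds, every efficient procedure solves POOR with probability $o(1)$.*

The interval in (b) is nonempty for every $\lambda<1$.

**Proof.** For $E$ and $t$ as in Eq. (7), we first show that for large $n$

$$\Pr[E\text{ is covered by the noise and the narrow background memories}]\le3p_1^{|E|}.\tag{8}$$

In the Poisson model, condition on the memories counted by $U$. At least $|E|-U$ synapses remain. Each of them is covered by noise or has $u'_e>0$ with probability at most $p_1$, independently. Eq. (7) with $\kappa=1/p_1$ gives the bound $(1+o(1))p_1^{|E|}$. The event is increasing in the set of memories, and at least $M$ memories occur with probability $1/2+o(1)$. This proves Eq. (8), also for fewer than $M$ memories.

Call a column a *candidate* if it is filled with ones on $Z$. Since $M(a^2/n)^3\to0$, with high probability each background memory shares at most two rows and at most two columns with the target. Fix an integer $t_0>2/\sigma$.

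Suppose that a background memory $(x^\mu,y^\mu)$ with these small overlaps contains $t_0$ candidates outside $y$. Their product with $Z\setminus x^\mu$ must be covered by the noise and the other background memories. By Eq. (8), the probability that this happens for some $\mu$ is at most

$$3Ma^{t_0}p_1^{(h-2)t_0}=n^{2-\sigma t_0+o(1)}=o(1).$$

So with high probability every background memory contains at most $t=t_0+1$ candidates.

Now consider an $a\times a$ block $x^*\times y^*\ne x\times y$ with $Z\subseteq x^*$. Put $k=|x^*\setminus x|\le a-h$ and $l=|y^*\setminus y|\le a$. There are at most $(an)^{k+l}$ such blocks. The part $E$ of the block outside $x\times y$ satisfies

$$|E|=a(k+l)-kl\ge(k+l)\frac{a^2}{2a-h},$$

because $kl/(k+l)$ increases in both arguments.

If the block is filled with ones, all its columns are candidates. On the event just established, every background memory is then narrow for this block. By Eq. (8), the probability that any such block is filled is at most

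$$o(1)+3\sum_{k+l\ge1}n^{(k+l)(1-\tau/(2-\lambda)+o(1))}=o(1).$$

Thus $x\times y$ is, with high probability, the only filled $a\times a$ block whose rows contain $Z$. It is also a fixed point. An additional filled column could be exchanged for one in $y$, and an additional filled row for one in $x\setminus Z$, contradicting uniqueness. Its overlap with $\tilde x$ is maximal, so it is the unique solution of POOR. Eqs. (2) and (3) give the capacity, which proves (a).

In (b) we have $\sigma=\lambda\tau<1$. Discard outputs with $|\hat y|\ne b$ and apply Theorem 4.1(i). ∎

## 5. Conclusions

### 5.1. Implications of the analysis

For noisy synapses, and under PC($\delta$), the divergence $D$ of a single synapse determines the threshold of all efficient retrieval. The two kinds of initial error play different roles. Any $O(\log n)$ false alarms leave the threshold $\sigma=1$ unchanged. Misses lower $\sigma$, and once it falls below one, no efficient iteration recovers the target.

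The two values found by Sommer and Palm for half-erased addresses now have separate meanings. Take equal activities, optimize the parameters and let $\delta\to0$. Solving POOR then approaches $\ln2\approx0.69$ bit/synapse. If the hypothesis holds at all constant densities, the best efficient procedure approaches exactly $(3\ln2)/4\approx0.52$ bit/synapse.

### 5.2. Restrictions

Removing the complexity hypothesis would require a major circuit lower bound. If NP had polynomial-size circuits, POOR could be solved efficiently, and by Theorem 4.8(a) the conclusion of Theorem 4.1(i) would fail.

The limits are proved for uniform patterns with logarithmic activity, and for procedures that receive one initial pattern and do not know the other addresses. They also require $\delta>0$, and the exactly noise-free model remains open. Under the hypothesis, however, any efficient method that exceeded $\ln2$ in that model would lose its advantage once an arbitrarily small constant fraction of the synapses was switched on at random.
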